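\documentclass[conference,a4paper,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,dsfont,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\dff}{\triangleq}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\MP}{\mathcal{M}_{\rm P}}
\newcommand{\ML}{\mathcal{M}_{\rm L}}
\newcommand{\one}{\mathds{1}}

\begin{document}

\title{Quickest Search with Finite Memory:\\ A Two-Thirds Law for Missed Change-Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a sequence of random variables that leaves its nominal distribution briefly at an arbitrary unknown set of change-points. A detector with $K$ memory states and average run length to false alarm at least $\eta$ should miss as few change-points as possible before its alarm. The minimax number of misses is characterized by one variational formula, uniformly over all pairs of distributions. The characterization is tight up to absolute constants under a Lorden-like criterion. Under a Pollak-like criterion it is tight up to a factor $\eta^{\epsilon}$ once $K$ exceeds a suitable power of $\log\eta$. For a bounded likelihood ratio, the two answers are $\max\{\sqrt\eta,\eta/K\}$ and $\max\{\sqrt\eta,\eta^{2/3}K^{-1/3}\}$, respectively. Thus, against non-random change-points, a clock and $O(\log\log\eta)$ bits reduce the misses of the Shewhart test from order $\eta$ to $\eta^{2/3+\epsilon}$, and no detector with $o(\log\eta)$ bits improves the exponent $2/3$. The exponents for Gaussian data are evaluated in closed form.
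\end{abstract}

\section{Introduction}

Intermittent faults, low-rate network attacks, and sporadic transmissions all appear as short departures from nominal behavior. A single departure is usually too weak to justify an alarm, so a monitor lets some of them pass and relies on what it remembers of them. When many streams are monitored on a common clock, the memory available to each stream is small. Three quantities then compete: false alarms, missed changes, and memory.

The classical theory treats one persistent change and minimizes the detection delay~\cite{Page,Lorden,Pollak}. If the aim is instead to stop on the first changed sample, the memoryless Shewhart test is optimal~\cite{PK,Moustakides}. Heydari and Tajer~\cite{HT} carried this objective over to multiple transient changes at non-random times, and longer detection windows are treated in~\cite{TH}. The experiments in~\cite{HT} also record a second quantity, the average number of change-points missed before the alarm, which grows with the required run length $\eta$. They leave open how many of these misses are unavoidable and how many are due to the lack of memory.

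This paper answers that question. Consider a bounded likelihood ratio, for which the Shewhart test misses order $\eta$ change-points. If the change-points may react to the state of the detector, or if the detector has no clock, the best $K$-state rule misses order $\max\{\sqrt\eta,\eta/K\}$ of them. If the change-points are non-random and a clock is available, the answer is
\begin{align}
\max\{\sqrt\eta\,,\ \eta^{2/3}K^{-1/3}\}\ ,
\end{align}
up to a factor $\eta^{o(1)}$, whenever $\log K/\log\log\eta\to\infty$. Hence the Pollak-like and Lorden-like values, which agree up to constants when memory is unlimited, differ by a power of $\eta$ when it is limited. Both laws are special cases of Theorem~\ref{th:main}, which makes no assumption on the two distributions.

The unlimited-memory rate $\sqrt\eta$ is the familiar square-root law of covertness~\cite{Bash,Ramtin,Santi}, and its counterpart for strong signals is the sparse mixture boundary~\cite{Ingster,DJ}. Testing with time-invariant finite memory originates in~\cite{HC}, and an adversarial version is analyzed in~\cite{Managoli}. The closest work concerns the coin problem~\cite{BV}, in which a clocked machine tests the bias of $n$ independent and identically distributed (i.i.d.) bits. Braverman, Garg, and Zamir~\cite{BGZ} showed that the number of states needed changes from logarithmic to polynomial at bias $n^{-1/3}$. Our exponent $2/3$ is the counterpart of their exponent $1/3$, and we borrow their idea of a recursive majority that stores no stack. The two potentials in our converse come from the maximum overhang problem of Paterson et al.~\cite{Overhang}.

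Three things are added to these studies. The converse is explicit for every memory size and every pair of distributions. The matching rule works for every placement of the change-points, including placements tailored to its schedule, and not only for i.i.d.\ ones. Finally, the clock is shown to lose its advantage against change-points that react to the detector.

Section~\ref{sec:model} specifies the model and the criteria. Section~\ref{sec:rules} proves the lower bounds, constructs two tests, and establishes their optimality. Section~\ref{sec:num} evaluates the Gaussian case, and Section~\ref{sec:conclusion} concludes.

\section{Model and Formulation}
\label{sec:model}

\subsection{Data Model}

Let $F_0$ and $F_1$ be known distributions on a measurable space, with expectations $\E_0$ and $\E_1$. When $F_1\ll F_0$ we write $\ell\dff dF_1/dF_0$. The change-points form an unknown nonempty set $\gamma\subseteq\mathbb N$, finite or infinite, with smallest element $\gamma_1$. The observations are independent and
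\begin{align}
X_t\sim F_1\ \text{ for } t\in\gamma\ ,\qquad X_t\sim F_0\ \text{ for } t\notin\gamma\ .
\end{align}
Their law is $\P_\gamma$, and $\P_\infty$ denotes the law without changes. Each change lasts one sample, and adjacent changes are allowed. Separated changes of a fixed duration $T$, as in~\cite{HT}, are covered in Corollary~\ref{cor:fixed}.

\subsection{Problem Formulation}

A \emph{$K$-state detector} keeps a state $S_t\in\{1,\dots,K\}$. At time $t\ge1$ it uses $t$, $S_{t-1}$, $X_t$, and fresh randomness either to stop or to choose $S_t$. Any retained randomness is part of the state. The detector is \emph{time-invariant} if it does not use the clock $t$. The Shewhart test, which stops when $\ell(X_t)$ exceeds a threshold, has $K=1$.

Let $\tau$ be the stopping time. The detector is \emph{feasible} if $\E_\infty\{\tau\}\ge\eta$, where $\eta\ge2$. Its loss is
\begin{align}
N\dff|\gamma\cap[1,\tau]|\ ,
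\end{align}
which exceeds the number of missed change-points by at most one. We do not require $\tau\in\gamma$. The Pollak-like criterion is
\begin{align}
\MP(\tau)\dff\sup_\gamma\ \E_\gamma\{N\mid\tau\ge\gamma_1\}\ ,
\end{align}
where $\gamma$ is non-random and $\P_\infty(\tau\ge\gamma_1)>0$.

The Lorden-like criterion of~\cite{HT} takes the worst history before \emph{each} change-point. In the same spirit (see also~\cite{Ritov}), call $\gamma$ \emph{adaptive} if the decision whether $t\in\gamma$ may depend on the observations and states before $t$. Let $v_t(x)$ be the supremum, over adaptive $\gamma$, of the expected size of $\gamma\cap(t,\tau]$ when the detector is started from $S_t=x$. Define
\begin{align}
\ML(\tau)\dff\sup_{t,x}\ v_t(x)\ .
\end{align}
Clearly $\MP(\tau)\le\ML(\tau)$. We denote the infima over feasible $K$-state detectors by $\MP^*$ and $\ML^*$.

For $a\in[1,2]$, call a measurable function $h$ \emph{$a$-admissible} if
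\begin{align}\label{eq:adm}
|h|\le1\ ,\quad \eta\,\E_0h^2\le1\ ,\quad \eta\,\E_0|h|^a\le K^{2-a}\ .
\end{align}
The answers will be expressed through
\begin{align}\label{eq:Psi}
I_a\dff\sup_h\ (\E_1h-\E_0h)\ ,\qquad \Psi_a\dff\min\{\eta,1/I_a\}\ ,
\end{align}
where the supremum is over $a$-admissible functions. If $|h|\le 1$ and the two moment conditions hold up to a factor $C\ge1$, then $h/C$ is admissible, so $\E_1h-\E_0h\le CI_a$. Note that $\Psi_2$ does not depend on $K$. By Jensen's inequality, $\Psi_a=\Psi_2$ when $K\ge\sqrt\eta$.

\section{Finite-Memory Search Rules}
\label{sec:rules}

We show that $\ML^*$ is governed by $\Psi_1$ and $\MP^*$ by $\Psi_{3/2}$. The lower bounds come first, followed by the two tests and their analysis.

\subsection{Lower Bounds on the Objective Functions}

All the bounds rest on the following lemma.

\begin{lemma}\label{lem:pot}
Let $(S_t)$ be a finite-state Markov chain, not necessarily homogeneous, and let $V_t=u_t(S_t)\in[0,1]$ be a supermartingale. Put $D_t=V_{t+1}-V_t$ and $\mu_{t,x}=\P(S_t=x)$, and let $\E_{t,x}$ denote expectation given $S_t=x$. Then
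\begin{align}
\sum_{t,x}\mu_{t,x}\,\E_{t,x}D_t^2&\le1\ ,\label{eq:var}\\
\sum_{t,x}\mu_{t,x}^2\,\E_{t,x}|D_t|&\le2\ .\label{eq:spread}
\end{align}
If $u_t$ does not depend on $t$, then for each $x$ also
\begin{align}\label{eq:local}
\sum_t\mu_{t,x}\,\E_{t,x}|D_t|\le2\ .
\end{align}
\end{lemma}
\begin{IEEEproof}
Since $\E_{t,x}D_t\le0$, we have $\E(1-V_{t+1})^2\ge\E(1-V_t)^2+\E D_t^2$. Summing gives~\eqref{eq:var}.

For any constant $c$, the process $\min\{V_t,c\}$ is a supermartingale. From a state with $u_t(x)=c$, its expected decrease is $\E_{t,x}\max\{-D_t,0\}\ge\frac12\E_{t,x}|D_t|$. Hence, for $c=u_t(x)$,
\begin{align}\label{eq:min}
\E\min\{V_{t+1},c\}\le\E\min\{V_t,c\}-\tfrac12\mu_{t,x}\E_{t,x}|D_t|\ .
\end{align}
Summing over $t$ gives~\eqref{eq:local}. For~\eqref{eq:spread}, take an independent copy $(S'_t,V'_t)$ and set $\Phi_t=\E\min\{V_t,V_t'\}\in[0,1]$. Applying~\eqref{eq:min} on each event $\{S'_t=x\}$ yields
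\begin{align*}
\Phi_{t+1}\le\E\min\{V_{t+1},V'_t\}\le\Phi_t-\tfrac12\sum_x\mu_{t,x}^2\E_{t,x}|D_t|\ ,
\end{align*}
and we sum once more.
\end{IEEEproof}

\begin{theorem}[Lower Bounds]\label{th:lower}
Every feasible $K$-state detector satisfies
\begin{align}
\MP(\tau)\ge\frac{\Psi_{3/2}}{192}\qquad\text{and}\qquad\ML(\tau)\ge\frac{\Psi_1}{144}\ .
\end{align}
If it is time-invariant, then $\MP(\tau)\ge\Psi_1/192$. Every feasible stopping time, whatever its memory, satisfies $\MP(\tau)\ge\Psi_2/192$.
\end{theorem}
\begin{IEEEproof}
\emph{Choice of origin.} Let $\omega_1,\omega_2,\ldots\ge0$ have sum at most $\eta/2$, and put $\omega_\infty=0$. Then
\begin{align*}
\sum_{t\ge0}\E_\infty\{\omega_{\tau-t}\one_{\{\tau>t\}}\}\le\frac\eta2\le\frac12\sum_{t\ge0}\P_\infty(\tau>t)\ .
\end{align*}
So some $t_0$ with $\P_\infty(\tau>t_0)>0$ satisfies $\E_\infty\{\omega_{\tau-t_0}\mid\tau>t_0\}\le1/2$. Move the time origin to $t_0$, and give $S_0$ the law of the state conditioned on survival. Now
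\begin{align}\label{eq:origin}
\E_\infty\{\omega_\tau\}\le1/2\ .
\end{align}
Moreover, $\E_\gamma\{N\}\le\MP(\tau)$ for every $\gamma$ after the new origin, because $N=0$ on $\{\tau<\gamma_1\}$.

We treat stopping as an extra absorbing state, and the sums over $x$ below exclude such extra states. For each process $V_t$ considered, the transition rule of the detector defines
\begin{align*}
g_{t,x}(y)\dff\E\{D_t\mid S_t=x,\,X_{t+1}=y\}\in[-1,1]\ .
\end{align*}

\emph{Pollak-like criterion.} Take $n=\lfloor\eta/2\rfloor\ge\eta/4$ and $\omega_i=\one_{\{i\le n\}}$. Put each time in $\gamma$ independently with probability $\lambda\le1/2$. The observations are then i.i.d.\ with law $(1-\lambda)F_0+\lambda F_1\ge F_0/2$. Under this law, let $q(\lambda)=\P(\tau\le n)$ and consider the martingale $V_t=\P(\tau\le n\mid S_t)$. The probability $q$ is linear in the law of each sample, so
\begin{align}\label{eq:deriv}
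q'(\lambda)=n(\E_1h-\E_0h)\ ,\quad h\dff\frac1n\sum_{t,x}\mu_{t,x}\,g_{t,x}\ ,
\end{align}
where $0\le t<n$. The weights in $h$ sum to at most one, whence $|h|\le1$. We also have
\begin{align}\label{eq:dom}
\E_0|g_{t,x}|\le2\,\E_{t,x}|D_t|\ ,\qquad\E_0g_{t,x}^2\le2\,\E_{t,x}D_t^2\ .
\end{align}
Jensen's inequality and~\eqref{eq:var} give $\E_0h^2\le2/n$.

With norms taken under $F_0$, the Cauchy--Schwarz inequality gives $\|g\|_{3/2}^3\le\E_0|g|\cdot\E_0g^2$. There are at most $nK$ pairs $(t,x)$. By H\"older's inequality with three factors, \eqref{eq:var}, and~\eqref{eq:spread},
\begin{align*}
n\|h\|_{3/2}&\le\sum_{t,x}\big(4\,\mu_{t,x}^2\E_{t,x}|D_t|\cdot\mu_{t,x}\E_{t,x}D_t^2\big)^{1/3}\\
&\le(8nK)^{1/3}\ .
\end{align*}
Thus $\eta\,\E_0|h|^{3/2}\le12\sqrt K$ and $\eta\,\E_0h^2\le8$. It follows that $q'\le12nI_{3/2}$ on $[0,1/2]$. Since $q(0)\le1/2$, the choice $\lambda=\min\{1/2,1/(48nI_{3/2})\}$ gives $q(\lambda)\le3/4$. The events $\{t\in\gamma\}$ and $\{\tau\ge t\}$ are independent, so
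\begin{align}\label{eq:finish}
\MP(\tau)\ge\E N=\lambda\,\E\tau\ge\lambda n(1-q(\lambda))\ge\frac{\lambda n}4\ .
\end{align}
The right side is at least $\Psi_{3/2}/192$. For an arbitrary stopping time, use the whole history as the state. The bounds on $|h|$ and $\E_0h^2$ are unchanged, and they give $\Psi_2/192$.

\emph{Time-invariant detectors.} Take $n=\eta/2$ and $\omega_i=(1-1/n)^{i-1}$, with the same random $\gamma$. After each sample that causes no alarm, kill the chain with probability $1/n$. Then $q(\lambda)\dff\E\omega_\tau$ is the probability of an alarm before killing. Its conditional version $V_t$ is a time-independent function of the state of the killed chain. Formula~\eqref{eq:deriv} holds for this chain with the sum over all $t\ge0$, and $\sum_{t,x}\mu_{t,x}\le n$. As before, $|h|\le1$ and $\E_0h^2\le2/n$. In addition, \eqref{eq:local} and~\eqref{eq:dom} give $\E_0|h|\le4K/n$. Therefore $q'\le12nI_1$. Since $1-\omega_\tau\le\tau/n$, the estimate~\eqref{eq:finish} applies with $I_1$ in place of $I_{3/2}$.

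\emph{Lorden-like criterion.} Return to $n=\lfloor\eta/2\rfloor$ and $\omega_i=\one_{\{i\le n\}}$, and assume that $M=\ML(\tau)$ is finite. Let $V_t=v_t(S_t)/M$, with value $0$ after stopping. The next time may be left nominal or made a change-point, so every pair $(t,x)$ satisfies
\begin{align}\label{eq:bellman}
\E_0g_{t,x}\le0\ ,\qquad\E_1g_{t,x}\le-1/M\ .
\end{align}
In particular, Lemma~\ref{lem:pot} applies under $\P_\infty$.

Let $\mathcal H$ consist of the pairs with $t<n$ and $\mu_{t,x}\ge1/(4K)$. By~\eqref{eq:origin} the detector is running at each such $t$ with probability at least $1/2$. Hence $W\dff\sum_{\mathcal H}\mu_{t,x}\ge n/4\ge\eta/16$. Put $h=-W^{-1}\sum_{\mathcal H}\mu_{t,x}g_{t,x}$. By~\eqref{eq:bellman}, $\E_1h\ge1/M$. The total expected decrease of $V_t$ is at most one, so $\E_0h\le1/W$. Finally, \eqref{eq:var} gives $\E_0h^2\le1/W$, and~\eqref{eq:spread} gives $\E_0|h|\le8K/W$ because $\mu_{t,x}\le4K\mu_{t,x}^2$ on $\mathcal H$. Therefore
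\begin{align*}
1/M\le16/\eta+128I_1\le144/\Psi_1\ .
\end{align*}
\end{IEEEproof}

\subsection{Rounded CUSUM Test}

The first test is a finite-state version of Page's rule~\cite{Page}. Given a $1$-admissible $h$, round $K(h(X_t)-\E_0h)/3$ randomly and without bias to a neighboring integer $\xi_t$. Starting from $Z_0=0$, set
\begin{align}
Z_t=\max\{Z_{t-1}+\xi_t,0\}\ ,\quad\tau_{\rm c}=\inf\{t:Z_t\ge K\}\ .
\end{align}
This detector has $K$ states and is time-invariant.

\subsection{Scheduled Test}
\label{sec:sched}

The second test amplifies weak evidence through a hierarchy of random walks. Each walk reads data only during a time slot reserved for its current position. While it is reading, its position is known from the clock and need not be stored. Concentrated change-points can saturate such a hierarchy, so additional tests are run at randomly chosen levels.

Fix an integer $G\ge1$. Throughout, $\eta$ is larger than a constant that depends only on $G$. Set
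\begin{align*}
k=\lceil\log\eta\rceil,\quad m=k^3,\quad w=\frac1{12k^2},\quad\delta=k^{-7},\quad\theta=\delta k^{-16}.
\end{align*}
Fix an event $A$ with $p\dff F_0(A)$ and $\Delta\dff|F_1(A)-F_0(A)|>0$, and suppose that
\begin{align}\label{eq:range}
2k^{52G+2}\le K<\sqrt{\eta p}\ .
\end{align}
Put $H=\lfloor K/(2k^{52G})\rfloor\ge k^2$ and $b=\lfloor H^2/(pk^2)\rfloor$, so that $1\le b<\eta$. Let $d$ be the least integer with $bm^d\ge\eta$. Then
\begin{align}\label{eq:d}
1\le d\le1+\frac{\log\eta}{3\log k}\le k\ .
\end{align}
For $0\le j\le d$, divide time into consecutive \emph{level-$j$ blocks} of length $bm^j$. A block of positive level has $m$ children. We attach an output $Y_B\in\{\pm1\}$ to every block $B$, although the detector evaluates only some of these outputs.

\emph{1) Level zero.} Let $\xi_t=\pm(\one_A(X_t)-\zeta_t)$, where $\zeta_t$ is a fresh Bernoulli$(p)$ variable and the sign is chosen so that $\E_1\xi_t=\Delta$. Then $\E_0\xi_t=0$ and $\E_0\xi_t^2\le2p$. A counter $Z$ starts from zero in each level-$0$ block and accumulates the $\xi_t$. If $|Z|$ reaches $H$, the counter \emph{overflows} and is frozen. At the end of the block, $Y_B$ is drawn with mean $\theta Z/H$.

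\emph{2) Higher levels.} Arrange the children of $B$ in $k^2$ consecutive rounds, and label the $k$ children in each round by $k+1,\dots,2k$. A walker starts uniformly on $\{1,\dots,3k\}$ and takes one step $\pm1$ per round. A step that would leave this range is suppressed. If the walker begins round $i$ at $x\in\{k+1,\dots,2k\}$, then with probability $w/w_{i,x}$ its step is the output of child $x$ of that round, where
\begin{align}\label{eq:wix}
w_{i,x}\dff\frac1{3k}\Big(\cos\frac\pi{3k}\Big)^{k^2-i}\sin\frac\pi{3k}\,\sin\frac{\pi(x-\frac12)}{3k}\ .
\end{align}
In all other cases its step is a fair sign. The three trigonometric factors are at least $0.45$, $1/k$, and $\sqrt3/2$, so $w_{i,x}\ge w$. If the final position is $x$, then $Y_B$ is drawn with mean
\begin{align*}
\varphi(x)\dff-\cos\frac{\pi(x-\frac12)}{3k}\ .
\end{align*}

\emph{3) Block tests.} For $16<j\le d$, \emph{test $j$} acts on each level-$j$ block. It adds the outputs of the $m^{16}$ descendants at level $j-16$, and it fires at the end of the block if the sum is at least $\delta w^{-16}/4$. For $j\le16$, test $j$ does nothing.

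\emph{4) Monitors.} Split the levels $1,\dots,d$ into at most $G$ groups, each of at most $\lceil d/G\rceil$ consecutive levels. Each group has one monitor, whose \emph{epochs} are the blocks of the highest level in the group. In each epoch the monitor draws a level uniformly from its group and runs that test. The monitors work in parallel and share the counter $Z$.

\emph{5) Stopping.} A fair coin is tossed at the end of each level-$d$ block. The stopping time $\tau_{\rm s}$ is the first time at which the counter overflows, a test fires, or this coin shows heads.

\subsection{Optimality of the Two Tests}

\begin{lemma}\label{lem:cusum}
The rounded CUSUM test is feasible. If $\E_1h>\E_0h$, then $\ML(\tau_{\rm c})\le6/(\E_1h-\E_0h)$.
\end{lemma}
\begin{IEEEproof}
Unbiased rounding of $y$ has second moment at most $y^2+|y|$. By~\eqref{eq:adm}, $\E_0\xi_t=0$ and $\E_0\xi_t^2\le(\frac19+\frac23)K^2/\eta$. Thus $Z_t^2-tK^2/\eta$ is a supermartingale under $\P_\infty$. If $\E_\infty\{\tau_{\rm c}\}$ is finite, optional stopping gives $K^2\le K^2\E_\infty\{\tau_{\rm c}\}/\eta$, which proves feasibility.

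Under any adaptive $\gamma$, the drift of $Z_t$ is nonnegative, and it is at least $K(\E_1h-\E_0h)/3$ at each change-point. Since $0\le Z_t\le2K$ for $t\le\tau_{\rm c}$, optional stopping proves the second claim from every starting state.
\end{IEEEproof}

To analyze the scheduled test, we let all its components continue after an alarm, and we define the outcome of every block test whether or not it is selected. Fix a non-random $\gamma$ and put $\beta(B)=\E_\gamma Y_B$. Outputs of disjoint blocks are independent. For a level-$0$ block, optional stopping gives
\begin{align}\label{eq:base}
\beta(B)=\frac{\theta\Delta}H\,\E_\gamma N_B\in[0,\theta]\ ,
\end{align}
where $N_B$ counts the change-points in $B$ up to the overflow, or all of them if there is no overflow. The \emph{load} of a level-$j$ block is
\begin{align}
L(B)\dff w^j\sum_{B'\subseteq B,\ B'\text{ of level }0}\beta(B')\ .
\end{align}

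\begin{lemma}[Amplification]\label{lem:amp}
If all proper descendants of $B$ have load at most $\delta$, then $L(B)/2\le\beta(B)\le2L(B)$. Under $\P_\infty$, all outputs are fair signs.
\end{lemma}
\begin{IEEEproof}
The mean of $Y_B$ is a multilinear polynomial in the means of its children. Its coefficients are the Fourier coefficients of a $[-1,1]$-valued function, so they lie in $[-1,1]$.

With fair inputs the walker stays uniform, so the constant coefficient is zero. This proves the second claim. Next, $\varphi(0)=\varphi(1)$, $\varphi(3k+1)=\varphi(3k)$, and
\begin{align*}
\tfrac12[\varphi(x+1)+\varphi(x-1)]&=\cos\tfrac\pi{3k}\cdot\varphi(x)\ ,\\
\tfrac12[\varphi(x+1)-\varphi(x-1)]&=\sin\tfrac\pi{3k}\cdot\sin\tfrac{\pi(x-1/2)}{3k}\ .
\end{align*}
The walker begins round $i$ at $x$ with probability $1/(3k)$. Hence the linear coefficient of child $(i,x)$ is $(w/w_{i,x})w_{i,x}=w$.

Suppose that the children have nonnegative means with sum $\sigma\le2m\delta=2k^{-4}$. For $k\ge48$,
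\begin{align*}
|\beta(B)-w\sigma|\le e^\sigma-1-\sigma\le\sigma^2\le\frac{w\sigma}{2k}\ .
\end{align*}
By induction on the level $j\le k$, the mean $\beta(B)$ lies between $(1-\frac1{2k})^jL(B)\ge L(B)/2$ and $(1+\frac1{2k})^jL(B)\le2L(B)$.
\end{IEEEproof}

By Hoeffding's inequality, the sum in a block test deviates from its mean by $\delta w^{-16}/4$ or more in a given direction with probability at most
\begin{align}\label{eq:hoeff}
\exp\big(-\delta^2w^{-32}/(32m^{16})\big)\le e^{-k^2}\ .
\end{align}

\begin{lemma}[Feasibility]\label{lem:feas}
The scheduled test uses at most $K$ states and is feasible.
\end{lemma}
\begin{IEEEproof}
Let $K_j$ be the number of states, apart from the shared counter, needed to evaluate a level-$j$ output. Then $K_0=1$. If the current child is not being read, we store the walker's position and whether it has moved in this round, which takes $6k$ states. If the child is being read, both facts are determined by the time, and we store only the state of the child's evaluation. These cases are exclusive, so $K_j\le K_{j-1}+6k$, and hence $K_j\le6k^2+1$.

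A monitor also stores its level and a running sum. It therefore needs at most $k(2k^{48}+1)(6k^2+1)\le k^{52}$ states. The total is at most $(2H-1)k^{52G}\le K$.

Under $\P_\infty$, the maximal form of Bernstein's inequality bounds the overflow probability of a block by
\begin{align}\label{eq:overflow}
2\exp\Big(-\frac{H^2}{4pb+2H/3}\Big)\le2e^{-k^2/5}\ .
\end{align}
The first two level-$d$ blocks contain at most $2m\eta$ samples. By~\eqref{eq:hoeff}, \eqref{eq:overflow}, and $k\ge\log\eta$, the probability of an overflow or a firing within them tends to zero. Hence $\E_\infty\{\tau_{\rm s}\}\ge(\frac32-o(1))bm^d\ge\eta$.
\end{IEEEproof}

\begin{lemma}[Arbitrary Placements]\label{lem:miss}
The scheduled test satisfies
\begin{align}
\MP(\tau_{\rm s})\le\eta^{2/G}\,(\eta p)^{2/3}K^{-1/3}/\Delta\ .
\end{align}
\end{lemma}
\begin{IEEEproof}
Fix $\gamma$. We identify disjoint blocks, each of which gives a chance of stopping, and charge all change-points to them.

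\emph{Step 1: Classifying blocks.} A level-$0$ block is \emph{hot} if it overflows with $\P_\gamma$-probability at least $1/2$. A block of positive level is hot if its load exceeds $\delta$. A block is \emph{clean} if neither it nor any descendant is hot. It is \emph{critical} if it is hot and has no hot proper descendant. A clean level-$d$ block is \emph{terminal}. These labels are deterministic.

Every block that is not clean contains a critical block. By~\eqref{eq:base} and~\eqref{eq:overflow}, every hot block contains a change-point. The critical and terminal blocks are pairwise disjoint. List those that end at or after $\gamma_1$, in time order, as $B_1,B_2,\dots$. This list is infinite.

In a clean level-$0$ block, $\E_\gamma N_B\ge|\gamma\cap B|/2$. Every clean block has load at most $\delta$. By~\eqref{eq:base}, a clean block of any level therefore contains at most
\begin{align}\label{eq:s}
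s\dff\frac{2H\delta}{\theta\Delta}\,w^{-d}=\frac{2Hk^{16}}{\Delta}\,w^{-d}
\end{align}
change-points.

\emph{Step 2: Counting the chances of stopping.} A block of level $1\le j\le16$ has load at most $\theta(mw)^j\le\delta$, so it is not hot. Consider a critical block of level $j>16$. By Lemma~\ref{lem:amp}, the sum in test $j$ has mean at least $\delta w^{-16}/2$. By~\eqref{eq:hoeff}, that test fires with probability at least $1/2$, and its monitor selects it with probability at least $1/d$.

Partition the list into classes. Critical blocks of positive level are in the same class if they belong to the same monitor and the same epoch. Every other listed block forms its own class. Since listed blocks are disjoint, a class has at most
\begin{align*}
\Lambda\dff m^{\lceil d/G\rceil-1}\le m^{(d-1)/G}\le\eta^{1/G}
\end{align*}
members. Discard the classes whose epoch contains $\gamma_1$, and the singleton class, if any, whose level-$0$ or terminal block contains $\gamma_1$. At most $G+1$ classes are discarded.

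To the first block of each remaining class, attach the event appropriate to its type: it overflows, or its test is selected and fires, or its final coin shows heads. Each event has probability at least $1/(2d)$ and forces an alarm by the end of that block. The events involve disjoint samples and distinct random draws. They are therefore independent of each other and of $\{\tau_{\rm s}\ge\gamma_1\}$, on which we condition from now on.

Let $\rho$ be the least index such that $\tau_{\rm s}$ is at most the end of $B_\rho$. The first $\Lambda(i+G+1)$ listed blocks include the first blocks of at least $i$ remaining classes. Consequently,
\begin{align}\label{eq:rho}
\E\rho\le\Lambda(2d+G+1)\ .
\end{align}

\emph{Step 3: Charging the change-points.} Consider a change-point that occurs by the end of $B_\rho$ and is not in a hot level-$0$ block. It lies in a maximal clean block. That block is either a terminal block among $B_1,\dots,B_\rho$, or a child of a block $U$ that is not clean.

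In the second case, $U$ contains one of $B_1,\dots,B_\rho$. Indeed, if $U$ ends by the end of $B_\rho$, then any critical block in $U$ will do. Otherwise $U$ meets $B_\rho$ and extends beyond it, so $U$ contains $B_\rho$. There are thus at most $d\rho$ such blocks $U$, and the change-points under consideration number at most $(dm+1)s\rho$.

If $B_i$ is a hot level-$0$ block, it contributes to $N$ only when $\rho\ge i$, an event determined before its change-points occur. From any counter value, the expected number of change-points up to overflow is at most $2H/\Delta\le s$. Altogether,
\begin{align}\label{eq:total}
\E_\gamma\{N\mid\tau_{\rm s}\ge\gamma_1\}\le(dm+2)\,s\,\E\rho\ .
\end{align}

\emph{Step 4: Evaluating the bound.} We have $w^{-d}=12^d(m^d)^{2/3}$ and $m^d<m\eta/b\le2k^5\eta p/H^2$. Hence
\begin{align*}
s\le4k^{20}\,12^d\,(\eta p)^{2/3}H^{-1/3}/\Delta\ .
\end{align*}
Here $H\ge K/(4k^{52G})$, and $12^d=\eta^{o(1)}$ by~\eqref{eq:d}. So~\eqref{eq:rho} and~\eqref{eq:total} give the claimed bound with the factor $\eta^{1/G+o(1)}$. The $o(1)$ term depends only on $\eta$ and $G$.
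\end{IEEEproof}

It remains to compare events with general scores. For an event $A$, with $p$ and $\Delta$ as before, define
\begin{align}\label{eq:R}
R_a(A)\dff\frac{\max\{1,(\eta p)^{1/2},(\eta p)^{1/a}K^{1-2/a}\}}{\Delta}\ ,
\end{align}
and let $R_a\dff\min\{\eta,\inf_AR_a(A)\}\ge1$.

\begin{lemma}\label{lem:roc}
$\Psi_a\le R_a\le2(1+\log\eta)\Psi_a$.
\end{lemma}
\begin{IEEEproof}
The function $\pm u\one_A$ with $u>0$ is admissible exactly when $1/u$ is at least the numerator in~\eqref{eq:R}. This proves the first inequality. If $h$ is admissible, then so are $u\one_{\{h>u\}}$ and $u\one_{\{h<-u\}}$. Each of these two events therefore has $\Delta\le\min\{1,1/(uR_a)\}$. Integrating over $u\in(0,1)$ gives $\E_1h-\E_0h\le2(1+\log R_a)/R_a$, which proves the second.
\end{IEEEproof}

\begin{theorem}[Minimax Number of Misses]\label{th:main}
Let $F_0$ and $F_1$ be arbitrary.
\begin{enumerate}
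\item For all $\eta\ge2$ and $K\ge1$,
\begin{align}
\Psi_1/192\le\ML^*\le6\Psi_1\ .
\end{align}
The same bounds hold for the infimum of $\MP$ over feasible time-invariant $K$-state detectors.
\item For every $\epsilon>0$ there is a constant $C$, depending only on $\epsilon$, such that for $\eta\ge C$ and $K\ge(\log\eta)^C$,
\begin{align}
\Psi_{3/2}/192\le\MP^*\le\eta^\epsilon\,\Psi_{3/2}\ .
\end{align}
\item With $\lceil\sqrt\eta\,\rceil$ states, the infimum of $\MP$ over all feasible stopping times is attained up to an absolute constant factor.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The lower bounds are in Theorem~\ref{th:lower}. Stopping with probability $1/\eta$ at each time gives $\ML\le\eta$. Together with Lemma~\ref{lem:cusum}, this proves part 1. Part 3 follows because $\Psi_1=\Psi_2$ for $K\ge\sqrt\eta$.

For part 2, take $G=\lceil3/\epsilon\rceil$ and any event $A$ with $\Delta>0$. If $K\ge\sqrt{\eta p}$, then $R_1(A)=R_{3/2}(A)$, and part 1 with Lemma~\ref{lem:roc} gives $\MP^*\le6R_{3/2}(A)$. Otherwise~\eqref{eq:range} holds, and Lemmas~\ref{lem:feas} and~\ref{lem:miss} give $\MP^*\le\eta^{2/G}R_{3/2}(A)$. Thus $\MP^*\le\eta^{2/G}R_{3/2}$ for large $\eta$, and Lemma~\ref{lem:roc} completes the proof.
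\end{IEEEproof}

\begin{corollary}[Two-Thirds Law]\label{cor:fixed}
Fix $F_1\ll F_0$ with $F_1\ne F_0$, and let $\eta\to\infty$.
\begin{enumerate}
\item If $\E_0\ell^3<\infty$, then for some $c>0$ and all $K$,
\begin{align*}
\MP^*\ge c\max\{\sqrt\eta,\eta^{2/3}K^{-1/3}\}\ .
\end{align*}
This is attained within a factor $\eta^\epsilon$ when $K\ge(\log\eta)^{C(\epsilon)}$.
\item If $\ell$ is bounded, then $\ML^*$ has order $\max\{\sqrt\eta,\eta/K\}$, uniformly in $K$.
\item If $\ell$ is bounded and $\MP^*\le\eta^{1-c}$ for a fixed $c>0$, then $\log K\ge(1-o(1))\log\log\eta$.
\end{enumerate}
The same statements hold if each change lasts a fixed time $T$, successive onsets are more than $T$ apart, and $N$ counts onsets.
\end{corollary}
\begin{IEEEproof}
H\"older's inequality bounds $\E_0\{(\ell-1)h\}$ by each of $\|\ell-1\|_2\|h\|_2$, $\|\ell-1\|_3\|h\|_{3/2}$, and $\|\ell-1\|_\infty\|h\|_1$. This gives the lower bounds in parts 1 and 2. The event $A=\{\ell>1\}$ in Lemma~\ref{lem:roc} gives the upper bounds.

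For part 3 we use the following result of~\cite{CHRT}. For an oblivious read-once branching program of length $n\ge2$ and width $K'$, the absolute values of the degree-one Fourier coefficients sum to at most $(C_0\log n)^{K'}$, where $C_0$ is absolute. Put $c_0=1/(2\|\ell\|_\infty)$. In the Pollak-like part of Theorem~\ref{th:lower}, generate each sample from a sign, using the density $1+(\lambda\pm c_0)(\ell-1)$ with respect to $F_0$. Signs with mean $z$ produce the mixture with parameter $\lambda+c_0z$. After all other randomness is fixed, the detector is a program of width $K+1$ in these signs. Hence $c_0q'(\lambda)\le(C_0\log n)^{K+1}$. Now~\eqref{eq:finish} gives $\MP^*\ge c_1\eta/(C_0\log\eta)^{K+1}$ for some $c_1>0$, which implies part 3.

For duration $T$, the upper bounds remain valid because the onsets are among the changed samples. For the lower bounds, group time into slots of length $T+1$ and allow onsets only at the beginnings of slots. This is our model for the pair $F_0^{\otimes(T+1)}$ and $F_1^{\otimes T}\otimes F_0$, with $K$ states and run length at least $\eta/(T+1)$.
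\end{IEEEproof}

\section{Numerical Results}
\label{sec:num}

We evaluate Theorem~\ref{th:main} for unit-variance Gaussian data with means $0$ and $\sqrt{2r\log\eta}$, where $0<r<1$. Let $K=\eta^{\kappa+o(1)}$ with $\log K/\log\log\eta\to\infty$. By the Neyman--Pearson lemma and the Gaussian tail estimate, the largest $\Delta$ at level $p=\eta^{-y}$, $0<y\le1$, is $\eta^{-(\sqrt y-\sqrt r)_+^2+o(1)}$. Levels below $1/\eta$ do not improve~\eqref{eq:R}. Lemma~\ref{lem:roc} then gives $\ML^*=\eta^{e_1+o(1)}$ and $\MP^*=\eta^{e_{3/2}+o(1)}$, where
\begin{multline}\label{eq:exp}
e_a=\min_{0\le y\le1}\Big[(\sqrt y-\sqrt r)_+^2\\
+\max\Big\{\frac{1-y}2,\ \frac{1-y-(2-a)\kappa}a\Big\}\Big]\ .
\end{multline}
For the Shewhart test, $\MP$ is the reciprocal of its one-sample power, so its exponent is $(1-\sqrt r)^2$. For $\kappa\ge1/2$, formula~\eqref{eq:exp} equals $1/2-r$ when $r\le1/4$ and $(1-\sqrt r)^2$ otherwise, in agreement with~\cite{Ingster,DJ}. For $\kappa=0$ it gives a different boundary:
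\begin{align}
e_{3/2}=\begin{cases}2/3-2r\ ,&r\le1/9\ ,\\(1-\sqrt r)^2\ ,&r\ge1/9\ .\end{cases}
\end{align}
Under the Pollak-like criterion, the Shewhart test therefore has the best exponent among all detectors exactly when $r\ge1/4$. Among detectors with $o(\log\eta)$ bits, it has the best exponent exactly when $r\ge1/9$. Table~\ref{tab} lists some values.

\begin{table}[t]
\centering
\caption{Exponent of $\eta$ in the number of missed change-points}
\label{tab}
\begin{tabular}{l|ccccc}
$r$ & $0^+$ & $0.01$ & $0.04$ & $1/9$ & $1/4$\\ \hline
Shewhart; $\ML^*$, $\kappa=0$ & 1 & 0.810 & 0.640 & 0.444 & 0.250\\
$\MP^*$, $\kappa=0$ & 0.667 & 0.647 & 0.587 & 0.444 & 0.250\\
$\ML^*$, $\kappa=1/4$ & 0.750 & 0.619 & 0.507 & 0.390 & 0.250\\
$\MP^*$, $\kappa=1/4$ & 0.583 & 0.563 & 0.503 & 0.390 & 0.250\\
Unlimited memory & 0.500 & 0.490 & 0.460 & 0.389 & 0.250
\end{tabular}
\end{table}

\section{Conclusion}
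\label{sec:conclusion}

We have determined how many transient changes a detector with a given memory must miss, for every pair of distributions. Memory enters the answer through a single moment constraint on a score function. The moment has order $3/2$ when the change-points are non-random and a clock is available, and order $1$ when either condition is removed. The second case is settled up to absolute constants. In the first case the exponent is settled. It remains open whether the factor $\eta^\epsilon$ can be replaced by a constant, and what the exact tradeoff is below polylogarithmically many states.

\end{document}
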